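# How Many Steps Does Strong Guidance Need? Sharp Margin Thresholds for Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chen, Li, Wang and Wei (2024) proved that on a Gaussian mixture with nearly orthogonal centers, strong diffusion guidance drives the classification confidence to one, even after discretization. They also showed that discretized guidance misbehaves on three collinear centers. We locate the boundary between these behaviors in terms of the margin $\gamma$ of the target center. In continuous time any positive margin suffices, and we find the exact convergence rates. On a fixed time grid there is a critical margin. Above it the confidence tends to one exponentially fast in the guidance strength, and below it the confidence can tend to zero exponentially fast. We compute the critical margin exactly for uniform grids, and within a factor of two for every grid. With $K$ score evaluations the best achievable value is exactly $K^{-1/2}$, over a class of solvers that includes the standard higher-order methods. With anisotropic covariance, DDIM can fail on every grid, even for orthonormal centers.

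## 1 Introduction

Conditional generative models are judged by how reliably they follow their conditioning input. Diffusion models usually obtain this reliability through guidance, which adds to the score $\eta$ times the gradient of the log-probability of the desired class (Dhariwal and Nichol, 2021; Ho and Salimans, 2022). Because samplers take only finitely many steps, it matters whether a large $\eta$ still produces the desired class after discretization.

### 1.1 Strong guidance with finitely many steps

Several works describe guidance in continuous time. Chidambaram et al. (2024) analyzed two-component mixtures on the line. Li and Jiao (2025) showed that guidance lowers the expected reciprocal of the class probability for general data.

For discrete samplers, Lu et al. (2022) observed that high-order solvers become unstable under strong guidance. Cao, Wu and Chandramoorthy (2026) proved convergence to a convex target support, under a step-size bound that may shrink as $\eta$ grows. Zhang (2026) derived stability thresholds of order $1/\eta$ for the DDIM step. These works do not determine which class a fixed sampler produces when $\eta$ is large.

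### 1.2 Between orthogonal and collinear centers

Wu et al. (2024) studied this question for Gaussian mixture models (GMMs). We consider

$$p_*=\sum_{j\in\mathcal Y}w_j\,\mathsf N(\mu_j,I_d),\tag{1}$$

with at least two distinct centers and positive weights. Guidance is directed to a label $y$. Their Section 5 shows that for nearly orthogonal centers, the confidence of the Euler samplers tends to one as $\eta\to\infty$. Their Section 6 shows that for the middle one of three collinear centers, strong guidance splits the target component.

To interpolate between these cases, set $\nu_j=\mu_y-\mu_j$ and $R=\max_j\|\nu_j\|$, and define the *margin*

$$\gamma=R^{-1}\operatorname{dist}\big(\mu_y,\ \operatorname{conv}\{\mu_j:j\ne y\}\big).$$

The collinear example has $\gamma=0$. The near-orthogonality assumption of Wu et al., applied to all pairs of distinct labels as in their proofs, implies

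$$\langle\nu_i,\nu_j\rangle\ge0\quad\text{for all }i,j.\tag{2}$$

Condition (2) in turn implies $\gamma>0$.

### 1.3 Overview of the results

- **Continuous time.** Whenever $\gamma>0$, one minus the confidence has exact order $(\eta^{-1}\log\eta)^{e^T}$ for DDIM and $\eta^{-1}$ for DDPM, where $T$ is the horizon (Theorem 3.1). This answers the question of Wu et al. about the tightness of their rates.

- **Euler samplers.** We determine the critical margin $\gamma_*$ within a factor of two for every grid (Theorem 4.2), and exactly for uniform grids (Theorem 4.3). For DDIM with step size $\delta$,
$$\gamma_*^{-2}=1+\frac{\tanh((T-\delta)/2)}{\tanh(\delta/2)}.$$

- **Other solvers.** No linear scheme with $K$ evaluations has a critical margin below $K^{-1/2}$. Euler's method on a suitable grid attains this value (Theorem 4.4).

- **Three-component examples.** A bent version of the collinear example attains the long-horizon threshold and fails already for $\eta$ of order $1/\delta$ (Theorem 5.1). Without isotropy, no step size is small enough (Theorem 5.2).

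Our starting point is that a strongly guided sampler runs a perceptron algorithm. Tyurin (2024) found the analogous limit for logistic regression with large steps, and our positive result for Euler samplers adapts the argument of Novikoff (1962). Our lower bounds reveal one new direction per step. This device goes back to Nemirovski and Yudin (1983) and also appears in exact analyses of subgradient methods (Zamani and Glineur, 2023). The main difficulty here is that the step sizes are arbitrary and the sampler, not an adversary, selects the constraint used in each update.

**Notation.** The norm $\|\cdot\|$ is Euclidean. Constants $c,C>0$ may depend on everything except $\eta$, including the realized randomness. We write $f\asymp g$ if $cg\le f\le Cg$ for all large $\eta$.

## 2 Preliminaries

### 2.1 Guided samplers in continuous time

For $t\in[0,T]$, let $a=e^{t-T}$. Define the label posterior and the guidance direction by

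$$q_a(x,j)\propto w_j\exp\big(a\langle\mu_j,x\rangle-a^2\|\mu_j\|^2/2\big),\qquad g_a(x)=\sum_jq_a(x,j)\,\nu_j .$$

Then $\nabla_x\log q_a(x,y)=a\,g_a(x)$. The *classification confidence* is $\mathcal P(x,y)=q_1(x,y)$. With exact scores, the guided DDIM and DDPM samplers of Wu et al. are

$$dx_t=a\big(\mu_y+\eta g_a(x_t)\big)dt,\qquad d\bar x_t=\big(-\bar x_t+2a\mu_y+2\eta a\,g_a(\bar x_t)\big)dt+\sqrt2\,dB_t.\tag{3}$$

If $\gamma>0$, some unit vector $u$ satisfies $\langle u,\nu_j\rangle\ge\gamma R$ for all $j\ne y$. If $\gamma=0$, then for every $x$ some $j\ne y$ has $\langle\nu_j,x\rangle\le0$, so $\sup_x\mathcal P(x,y)<1$.

### 2.2 Discretized samplers

Fix a grid $0=t_0<\dots<t_K=T$ with $K\ge2$, and put $\delta_k=t_{k+1}-t_k$ and $a_k=e^{t_k-T}$. For DDPM we assume $\delta_k<1$. Let $X_k$ be the Euler iterates of either equation in (3), started from $X_0\sim\mathsf N(0,I_d)$. Let $Z_k$ be the unguided iterates driven by the same randomness. Subtracting the two recursions gives

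$$X_k=Z_k+\eta\sum_{i<k}c_{ki}\,g_{a_i}(X_i),\qquad 0\le k\le K.\tag{4}$$

Here $c_{ki}=\lambda_kh_i$, with

$$\begin{aligned}
&\text{DDIM:}&&h_i=\delta_ia_i,&&\lambda_k=1,\\
&\text{DDPM:}&&h_i=2\delta_ia_i\prod_{l=i+1}^{K-1}(1-\delta_l),&&\lambda_k=\prod_{l=k}^{K-1}(1-\delta_l)^{-1}.
\end{aligned}$$

We call $h_i$ the *effective steps*. A guidance schedule $\eta\omega_i$ with $\omega_i>0$ multiplies $h_i$ by $\omega_i$, and the results of Section 4 cover this case. On a uniform grid with step size $\delta$, we have $h_{i+1}=rh_i$, where

$$r=e^{\delta}\ \text{ for DDIM},\qquad r=e^{\delta}/(1-\delta)\ \text{ for DDPM}.\tag{5}$$

## 3 Confidence rates in continuous time

We first show that the continuous-time samplers need only the necessary condition $\gamma>0$. The proof is in Appendix A.

**Theorem 3.1.** *Assume model (1) with $\gamma>0$. Fix the initialization and the Brownian path. As $\eta\to\infty$,*

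$$1-\mathcal P(x_T,y)\asymp\Big(\frac{\log\eta}{\eta}\Big)^{e^T},\qquad 1-\mathcal P(\bar x_T,y)\asymp\frac1\eta .$$

Under near-orthogonality, Wu et al. obtained the upper bounds $O(\eta^{-1}\log\eta)$ and $O((\eta^{-1}\log^2\eta)^{e^{-T}})$, respectively. Theorem 3.1 improves both and supplies matching lower bounds. It also shows that the failures in the next section are caused by discretization.

## 4 The critical margin of a discretized sampler

Fix the grid and let $\eta\to\infty$. A realization *succeeds* if $\eta^{-1}\log(1-\mathcal P(X_K,y))$ has a negative limit. It *fails* if $\eta^{-1}\log\mathcal P(X_K,y)$ has a negative limit.

The *critical margin* $\gamma_*$ of a sampler is the supremum of the margins of all mixtures (1) on which it fails with positive probability. The dimension and the number of components are unrestricted. Proofs for this section are in Appendix B.

### 4.1 Reduction to a perceptron

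Recall that $\nu_y=0$. For $0\le k\le K$, define recursively

$$d_k=\sum_{i<k}c_{ki}g_i,\qquad J_k=\operatorname*{argmin}_{j\in\mathcal Y}\langle\nu_j,d_k\rangle,\qquad g_k=\frac{\sum_{j\in J_k}q_{a_k}(Z_k,j)\nu_j}{\sum_{j\in J_k}q_{a_k}(Z_k,j)}.\tag{6}$$

In particular, $g_0=g_{a_0}(X_0)$.

**Lemma 4.1.** *For any recursion (4) in which $a_k\in(0,1]$, $c_{ki}$ and $Z_k$ do not depend on $\eta$,*

$$\lim_{\eta\to\infty}\frac1\eta\log\frac{\mathcal P(X_K,y)}{1-\mathcal P(X_K,y)}=\min_{j\ne y}\langle\nu_j,d_K\rangle .$$

After its first step, a strongly guided Euler sampler therefore adds the vector $\nu_j$ with the most negative inner product against the current iterate. It stops once all these inner products are positive.

### 4.2 Results for the Euler samplers

The first step is shortened by the random factor $p=1-q_{a_0}(X_0,y)$. Accordingly, define

$$S_k=ph_0+\sum_{i=1}^{k-1}h_i,\qquad Q_k=p^2h_0^2+\sum_{i=1}^{k-1}h_i^2,\qquad N_k(p)=\frac{S_k^2}{Q_k}.$$

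The *effective number of steps* is $\mathcal N=\inf_{0<p<1}\max_{1\le k\le K}N_k(p)$.

**Theorem 4.2.** *Consider either Euler sampler on any grid.*

1. *If $\gamma\ge(\mathcal N+1)^{-1/2}$, or if (2) holds, the sampler succeeds almost surely.*
2. *Let $0<\gamma_0<\sqrt{\mathcal N+1}-\sqrt{\mathcal N}$. There are $K+2$ centers in $\mathbb R^{K+2}$, with margin at least $\gamma_0$, on which the sampler fails with positive probability for all weights and all dilations of the centers. For suitable weights and dilation, this probability is arbitrarily close to one.*

*In particular, $\frac12(\mathcal N+1)^{-1/2}<\gamma_*\le(\mathcal N+1)^{-1/2}$.*

Under (2), the first part replaces the polynomial rates of Wu et al. by an exponential rate on each fixed grid. The second part shows that the margin condition cannot be relaxed by a factor of two on any grid. For uniform grids it cannot be relaxed at all.

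**Theorem 4.3.** *Suppose $h_{i+1}=rh_i$ for some $r\ge1$. Then part 2 of Theorem 4.2 holds for all $0<\gamma_0<(\mathcal N+1)^{-1/2}$, and*

$$\gamma_*^{-2}=\mathcal N+1=1+\frac{(r+1)(r^{K-1}-1)}{(r-1)(r^{K-1}+1)}.$$

*For $r=1$, the right-hand side is read as $K$.*

Substituting (5) gives the number of uniform steps needed to handle every mixture with margin $\gamma$. For fixed $T$ and $\gamma\to0$, it is

$$K\sim\frac{T}{2\tanh(T/2)}\,\gamma^{-2}\ \text{ for DDIM},\qquad K\sim\frac{T}{\tanh T}\,\gamma^{-2}\ \text{ for DDPM}.$$

On long horizons, DDPM thus needs about twice as many steps as DDIM.

### 4.3 Results for other solvers

A *linear scheme* with $K\ge2$ evaluations is a recursion (4) with the following properties. The numbers $a_k\in(0,1]$ and $c_{ki}$ are fixed. The vectors $Z_k$ depend on neither $\eta$ nor the weights. Finally,

$$c_{10}>0,\qquad\sum_{i=1}^{k-1}c_{ki}>0\quad(2\le k\le K).$$

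Here $X_0,\dots,X_{K-1}$ are the evaluation points and $X_K$ is the output. Both Euler samplers are linear schemes. So are the midpoint, Heun and classical Runge–Kutta methods applied to DDIM.

**Theorem 4.4.** *For every $\gamma_0<K^{-1/2}$, there are $K+1$ centers in $\mathbb R^K$ with margin at least $\gamma_0$ and the following property. For every linear scheme with $K$ evaluations and every $\varepsilon>0$, there are weights for which the scheme fails with probability at least $1-\varepsilon$. Consequently, the minimum of $\gamma_*$ over linear schemes is exactly $K^{-1/2}$.*

The minimum is attained by Euler DDIM on the grid with $\delta_ke^{t_k}$ constant. Higher-order methods therefore give no worst-case advantage.

The vectors $\nu_j$ in this construction can be taken to meet at angles arbitrarily close to $90^\circ$. Hence (2) cannot be weakened to allow any obtuse angle if the conclusion is to hold on every grid.

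### 4.4 Classes with several components

The same threshold applies when the target class is itself a mixture. Let $A\subsetneq\mathcal Y$ be the nonempty set of target labels, and let $m_A$ denote the posterior mean of the center given that the label lies in $A$. In (3), $\mu_y$ is replaced by $m_A$ and $g_a$ by $m_A-m_{\mathcal Y}$.

The confidence is now $\sum_{i\in A}q_1(x,i)$. The margin is the distance between the convex hulls of the target centers and the other centers, divided by $R=\max_{i\in A,\,j\notin A}\|\mu_i-\mu_j\|$.

**Proposition 4.5.** *Suppose that $\langle\mu_i-\mu_j,\mu_l-\mu_{l'}\rangle\ne0$ whenever $i\ne j$ and $l\ne l'$. If $\gamma\ge(\mathcal N+1)^{-1/2}$, the Euler sampler succeeds almost surely.*

## 5 Two examples with three components

Proofs for this section are in Appendix C.

### 5.1 Bending the collinear example

For $\gamma\in[0,1)$ and $\ell>0$, consider the planar mixture

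$$\mu_y=0,\qquad\mu_\pm=-\ell\big(\gamma,\pm\sqrt{1-\gamma^2}\big),\qquad w_\pm=e^{\ell^2/4}w_y.\tag{7}$$

Its margin is $\gamma$, and $\gamma=0$ gives the collinear geometry of Wu et al. Write $\kappa=1-2\gamma^2$, so that the angle between $\mu_+$ and $\mu_-$ has cosine $-\kappa$.

**Theorem 5.1.** *Use either Euler sampler on a uniform grid with $\delta\le1/2$ and $T\ge2$, and let $r$ be given by (5). Suppose that $\chi:=(\kappa r-1)/(r+1)>0$. For every $\varepsilon>0$ and all sufficiently large $\ell$, with probability at least $1-\varepsilon$,*

$$\mathcal P(Z_K,y)\ge1-e^{-\ell^2/8},\qquad\text{whereas}\qquad\mathcal P(X_K,y)\le e^{-\eta\chi\ell^2/8}\quad\text{for all }\eta\ge2/\chi .$$

**A critical angle.** The condition $\kappa r>1$ is equivalent to $\gamma^2<(1-1/r)/2$. This bound is the limit of $\gamma_*^2$ in Theorem 4.3 as $K\to\infty$ with $\delta$ fixed. If instead $\kappa r<1$, the sampler succeeds on (7) for every sufficiently long horizon. For DDIM, the transition therefore occurs at the angle with cosine $-e^{-\delta}$.

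**Failure at finite guidance.** For DDIM with $\gamma^2=\delta/4$, we have $2/\chi\sim8/\delta$ as $\delta\to0$. Guidance of this strength turns a nearly perfect sampler into one that almost always outputs the wrong class.

### 5.2 Anisotropic covariance

For a common covariance $\Sigma$, let $\Sigma_k=a_k^2\Sigma+(1-a_k^2)I_d$. Define $q_{a_k}$ as before, with inner products and norms taken in the metric $\Sigma_k^{-1}$. The Euler DDIM sampler becomes

$$X_{k+1}=X_k+\delta_k\Big(X_k-\Sigma_k^{-1}X_k+a_k\Sigma_k^{-1}\big(\mu_y+\eta g_{a_k}(X_k)\big)\Big).$$

**Theorem 5.2.** *Consider three components in $\mathbb R^3$ with $\nu_\pm=(\alpha,\pm\beta,0)$, where $\alpha,\beta>0$. Let $\Sigma=\operatorname{diag}(1,\sigma^2,1)$ with $0<\sigma<\min\{1,\beta^2/\alpha^2\}$. For all positive weights and on every grid, the sampler fails with positive probability.*

Three orthonormal centers correspond to $\alpha^2=3/2$ and $\beta^2=1/2$, so any $\sigma<1/3$ works. If $\alpha=\beta$, an arbitrarily small departure from isotropy suffices. The isotropy assumption in the discretized confidence theorem of Wu et al. therefore cannot be dropped. The failure probability here depends on the grid and may be small.

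## 6 Conclusion and discussion

For isotropic Gaussian mixtures, strong guidance needs only a positive margin in continuous time. After discretization, it needs about $\gamma^{-2}$ effective steps in the worst case, and we have determined the constant for uniform grids and for optimal linear schemes.

Several questions remain. First, we have not closed the factor of two for general grids. Second, our positive results for discrete samplers are asymptotic in $\eta$ and concern confidence only. In this regime the output has norm of order $\eta$, so it is far from the data. Finally, our lower bounds do not cover implicit methods, or methods whose coefficients adapt to $\eta$ or to the iterates.

## A Proofs related to the continuous-time rates

Along either sampler, let $o_j=q_a(\cdot,j)/q_a(\cdot,y)$ and $H=\sum_{j\ne y}o_j$. At the final time, one minus the confidence equals $H/(1+H)$. It therefore suffices to estimate $H$. Sums in this appendix run over $j\ne y$.

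### A.1 Proof of Theorem 3.1 for DDIM

Use $a\in[a_0,1]$ as time, where $a_0=e^{-T}$. Put $\tilde x=x_t-a\mu_y$, $\pi_j=o_j/H$ and $\bar\nu=\sum_j\pi_j\nu_j$. Then $\gamma R\le\|\bar\nu\|\le R$, and

$$o_j=\frac{w_j}{w_y}e^{-a\langle\nu_j,\tilde x\rangle-a^2\|\nu_j\|^2/2},\qquad\frac{d\tilde x}{da}=\frac{\eta H}{1+H}\bar\nu .$$

Differentiate $\psi=-a^{-1}\log H$, and use the first identity to eliminate $\langle\nu_j,\tilde x\rangle$. This gives

$$\psi'=\frac{\eta\|\bar\nu\|^2}{1+e^{a\psi}}+E,\qquad E=\frac12\sum_j\pi_j\|\nu_j\|^2-\frac1{a^2}\sum_j\pi_j\log\frac{\pi_jw_y}{w_j}.$$

Note that $|E|\le C$. Let $L=\log\eta$ and $\psi_*=a_0^{-1}\log(\eta/L)$. We show that $\psi(1)=\psi_*+O(1)$, which gives $H(1)\asymp(L/\eta)^{e^T}$.

*Upper bound on $\psi(1)$.* For large $\eta$ we have $\psi(a_0)<\psi_*$ and $\psi_*\ge L/2$. Whenever $\psi\ge\psi_*$,

$$\psi'\le R^2Le^{-(a-a_0)\psi_*}+C.$$

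Integrating from the last time at which $\psi=\psi_*$, if there is one, gives $\psi(1)\le\psi_*+2R^2+C$.

*Lower bound on $\psi(1)$.* Since $\psi'\ge-C$, it suffices to reach $\psi_*-C$ at some time. We may therefore assume that $\psi\le\psi_*$ on $[a_0,a_0+1/L]$.

On this interval, $a\psi\le a_0\psi+1/a_0$ and $\psi\ge-C$. Thus $f=e^{a_0\psi}$ satisfies $1+e^{a\psi}\le Cf$ and $f\le\eta/L$. It follows that $f'\ge c\eta-C\eta/L\ge c\eta/2$ for large $\eta$. Hence $f(a_0+1/L)\ge c\eta/(2L)$, which means that $\psi(a_0+1/L)\ge\psi_*-C$. ∎

### A.2 Proof of Theorem 3.1 for DDPM

Let $\bar z_t$ be the unguided process with the same initialization and Brownian path. Use $s=a^2$ as time, and put $\theta=a(\bar x_t-\bar z_t)$ and $g=g_a(\bar x_t)$. Then $\theta$ starts at zero, and

$$\theta'=\eta g,\qquad o_j=b_j(s)e^{-\langle\nu_j,\theta\rangle}.$$

The unguided odds $b_j$ are continuous, positive and independent of $\eta$. Define

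$$\Phi=\sum_jb_j(1)e^{-\langle\nu_j,\theta\rangle},\qquad G=\sum_jb_j(1)e^{-\langle\nu_j,\theta\rangle}\nu_j .$$

Then $\Phi(1)=H(1)$, $\Phi'=-\eta\langle G,g\rangle$ and $\gamma R\Phi\le\|G\|\le R\Phi$.

*Lower bound on $H(1)$.* Since $\|g\|\le RH\le C\Phi$, we have $(1/\Phi)'\le C\eta$. Therefore $H(1)\ge c/\eta$.

*Upper bound on $H(1)$.* The inequality $xe^{-x}\le1$ gives $\langle g,\theta\rangle\le\sum_jb_j\le C$. Hence $\|\theta\|^2\le C\eta$ and $\log\Phi\le C\sqrt\eta$ throughout.

Choose $s_1<1$ such that $|b_j(s)/b_j(1)-1|\le\gamma/2$ on $[s_1,1]$ for all $j$. On this interval, $H\le2\Phi$ and $\|(1+H)g-G\|\le\|G\|/2$. Consequently,

$$\Phi'\le-\frac{\eta\gamma^2R^2\Phi^2}{2(1+2\Phi)},\qquad\text{that is,}\qquad\Big(\frac1\Phi-2\log\Phi\Big)'\ge\frac{\eta\gamma^2R^2}2 .$$

Integration gives $3/\Phi(1)\ge1/\Phi(1)-2\log\Phi(1)\ge c\eta-C\sqrt\eta$. Thus $H(1)\le C/\eta$ for large $\eta$. ∎

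## B Proofs related to the critical margin

### B.1 Proof of Lemma 4.1

We use the identity

$$q_a(z+v,j)\propto q_a(z,j)e^{-a\langle\nu_j,v\rangle}.\tag{8}$$

We claim that $X_k=Z_k+\eta d_k+O(e^{-c\eta})$ for every $k$. This is trivial for $k=0$. If it holds at index $i$, then by (8) the labels outside $J_i$ have exponentially small posterior mass. Within $J_i$, the posterior ratios equal those at $Z_i$ up to factors $1+O(e^{-c\eta})$. Hence $g_{a_i}(X_i)=g_i+O(e^{-c\eta})$.

Substituting into (4), and decreasing $c$ if necessary, completes the induction. Applying (8) at $X_K$ with $a=1$ proves the lemma. ∎

### B.2 Proof of Theorem 4.2, first part

For the Euler samplers, $d_k=\lambda_kD_k$ with $D_k=\sum_{i<k}h_ig_i$.

*Ties have probability zero.* Let $v=\nu_i-\nu_j$ with $i\ne j$. The derivative of $x\mapsto\langle v,g_{a_0}(x)\rangle$ in direction $v$ is $-a_0$ times the posterior variance of $\langle v,\nu_\cdot\rangle$. This is strictly negative, so by Fubini's theorem $\langle v,g_0\rangle$ has no atoms.

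If $J_1,\dots,J_{k-1}$ are singletons, then $D_k-h_0g_0$ belongs to a fixed finite set. By induction, $J_1,\dots,J_K$ are almost surely singletons. In particular, almost every realization either succeeds or fails.

*Failure forces a small margin.* If $J_k=\{y\}$ for some $k\ge1$, then $D_k$ stops changing and the realization succeeds. On a failing realization we thus have $\langle g_k,D_k\rangle<0$ for all $1\le k\le K$, and each such $g_k$ is one of the $\nu_j$ with $j\ne y$.

With $p=1-q_{a_0}(X_0,y)$, we also have $\|g_0\|\le pR$ and $\langle u,g_0\rangle\ge p\gamma R$. Induction gives $\|D_k\|^2\le R^2Q_k$ and $\langle u,D_k\rangle\ge\gamma RS_k$. For every $x>0$, it follows that

$$\gamma^2R^2(S_k+x)^2\le\|D_k+xg_k\|^2<R^2(Q_k+x^2).$$

Taking $x=Q_k/S_k$ yields $\gamma^2(1+N_k(p))<1$ for all $1\le k\le K$. This is impossible when $\gamma^2(1+\mathcal N)\ge1$.

Finally, (2) gives $\langle\nu_j,g_0\rangle\ge q_{a_0}(X_0,j)\|\nu_j\|^2>0$ for all $j\ne y$. Hence $J_1=\{y\}$, and the realization succeeds. ∎

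### B.3 A family of hard mixtures

Fix $p\in(0,1)$, and write $\tilde h_0=ph_0$ and $\tilde h_i=h_i$ for $i\ge1$. Let $u,e_0,\dots,e_K$ be orthonormal, and let $0<b_1\le\dots\le b_K<1$. Set $v_0=e_0$. For $1\le k\le K$, define

$$Y_k=\sum_{i<k}\tilde h_iv_i,\qquad U_k=\frac{Y_k}{\|Y_k\|},\qquad v_k=-b_kU_k+\sqrt{1-b_k^2}\,e_k .$$

The vector $Y_k$ lies in the span of $e_0,\dots,e_{k-1}$ and has a positive $e_{k-1}$ coordinate. The $v_k$ are therefore well defined and are linearly independent unit vectors. Put $\rho_k=\langle U_k,U_{k+1}\rangle$, and note that $\rho_k<1$.

**Lemma B.1.** *Let $\gamma_0\in(0,1)$ and $\tau^2=\gamma_0^2/(1-\gamma_0^2)$. Suppose that*

$$b_{k+1}\rho_k<b_k\quad(1\le k<K),\qquad b_k\|Y_k\|>\tau^2S_k\quad(1\le k\le K).\tag{9}$$

*Let $n_j=\gamma_0u+\sqrt{1-\gamma_0^2}\,v_j$. Then the centers $\mu_y=0$ and $\mu_j=-\ell n_j$, for $0\le j\le K$, satisfy the conclusion of part 2 of Theorem 4.2. Here $\ell>0$ is the dilation.*

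*Proof.* The $n_j$ are unit vectors with $\langle u,n_j\rangle=\gamma_0$, so the margin is at least $\gamma_0$.

**Step 1: $v_k$ is the unique minimizer at step $k$.** We claim that

$$\langle v_j,U_k\rangle>-b_k=\langle v_k,U_k\rangle\qquad(1\le k\le K,\ j\ne k).\tag{10}$$

For $i\ge1$, the vector $U_{i+1}$ lies strictly inside the arc between $U_i$ and $v_i$, whose inner product is $-b_i$. Thus $\rho_i>-b_i$ and $\langle v_i,U_{i+1}\rangle>-b_i$. Also, $\langle v_0,U_1\rangle=1$.

Moreover, $U_{i+1}-\rho_iU_i$ is a multiple of $e_i$. Hence $\langle x,U_{i+1}\rangle=\rho_i\langle x,U_i\rangle$ for all $x$ in the span of $e_0,\dots,e_{i-1}$.

For $j<k$, this gives

$$\langle v_j,U_k\rangle=\langle v_j,U_{j+1}\rangle\,\rho_{j+1}\cdots\rho_{k-1}.$$

Every factor lies in $(-b_k,1]$. This interval is closed under multiplication, so (10) holds.

For $j>k$, we instead get $\langle v_j,U_k\rangle=-b_j\rho_{j-1}\cdots\rho_k$. We have $b_{i+1}|\rho_i|<b_i$ for each $i$. This follows from (9) when $\rho_i\ge0$, and from $\rho_i>-b_i$ otherwise. Iterating gives $|\langle v_j,U_k\rangle|<b_k$, which proves (10).

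**Step 2: the minimum is negative.** Let $\tilde D_k=\sum_{i<k}\tilde h_in_i$. Then

$$\langle n_j,\tilde D_k\rangle=(1-\gamma_0^2)\big(\tau^2S_k+\langle v_j,Y_k\rangle\big).$$

By (9) and (10), this is uniquely minimized at $j=k$, and the minimum is negative. If $g_0=p\ell n_0$, recursion (6) therefore selects $J_k=\{k\}$ for all $1\le k\le K$. The realization then fails by Lemma 4.1.

**Step 3: the initialization.** All the inequalities above are strict. Failure therefore persists whenever $q_{a_0}(X_0,\cdot)$ lies in a neighborhood $O$, within the simplex, of the distribution with mass $p$ on label $0$ and mass $1-p$ on $y$. The set $O$ depends on neither $\ell$ nor the weights.

Since the $n_j$ are linearly independent, $x\mapsto q_{a_0}(x,\cdot)$ is a continuous map onto the open simplex. The posterior thus lies in $O$ with positive probability. If the weight vector lies in $O$ and $\ell\to0$, this probability tends to one. ∎

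### B.4 Proof of Theorem 4.2, second part

Choose $p$ such that $N=\max_kN_k(p)$ satisfies $\gamma_0<\sqrt{N+1}-\sqrt N$. Write $N=\cot^2\vartheta$ with $\vartheta\in(0,\pi/4]$. Then $\gamma_0<\tan(\vartheta/2)$ and $\sqrt{Q_k}\ge S_k\tan\vartheta$.

Take $b_k=b=\sin(\vartheta/2)$ for every $k$. The first condition in (9) holds because $\rho_k<1$. For the second, expand

$$Y_k=\tilde h_0e_0+\sqrt{1-b^2}\sum_{i=1}^{k-1}\tilde h_ie_i-b\sum_{i=1}^{k-1}\tilde h_iU_i .$$

The triangle inequality gives $\|Y_k\|\ge\sqrt{(1-b^2)Q_k}-bS_k$. Therefore

$$\frac{b\|Y_k\|}{S_k}\ge\sin\tfrac\vartheta2\big(\cos\tfrac\vartheta2\tan\vartheta-\sin\tfrac\vartheta2\big)=\frac{\tan^2(\vartheta/2)}{1-\tan^2(\vartheta/2)}>\tau^2 .$$

Lemma B.1 completes the proof. ∎

### B.5 Proof of Theorem 4.3

*The value of $\mathcal N$.* For $k\ge2$, summing the geometric series gives

$$N_k(0)=\frac{(r+1)(r^{k-1}-1)}{(r-1)(r^{k-1}+1)},$$

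or $N_k(0)=k-1$ when $r=1$. This is strictly increasing in $k$. Also, $N_1(p)=1<N_2(p)$ for $p>0$. Hence $N_k(p)$ is strictly increasing in $k$ for all small $p>0$, and $\mathcal N\le N_K(0)$.

For the reverse inequality, let $S$ and $Q$ be the values of $S_K$ and $Q_K$ at $p=0$. The function $(S+x)^2/(Q+x^2)$ increases on $[0,Q/S]$, and $ph_0\le h_1\le Q/S$. Thus $N_K(p)\ge N_K(0)$, and $\mathcal N=N_K(0)$.

*The construction.* Let $\gamma_0^2(1+\mathcal N)<1$, or equivalently $\tau^2\mathcal N<1$. Fix $p$ so small that $N_k=N_k(p)$ is strictly increasing and $\tau^2N_K<1$. In particular, $\tau<1$. For a small $\epsilon>0$, define

$$F_k=\tau^2S_k+\epsilon,\qquad L_k=(1+\tau^2)Q_k-\tau^2S_k^2-2\epsilon(S_k-\tilde h_0),\qquad b_k=\frac{F_k}{\sqrt{L_k}}.$$

At $\epsilon=0$, we have $L_k>0$ and

$$b_k^2=\frac{\tau^4N_k}{1+\tau^2-\tau^2N_k}.$$

These numbers are strictly increasing and less than one. The same holds for small $\epsilon>0$.

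We have $L_1=\tilde h_0^2$ and $L_{k+1}=L_k-2\tilde h_kF_k+\tilde h_k^2$. By induction, $\|Y_k\|^2=L_k$ and $\langle v_k,Y_k\rangle=-F_k$. The second condition in (9) follows, since $F_k>\tau^2S_k$.

Because $\langle Y_{k+1},Y_k\rangle=L_k-\tilde h_kF_k$, the first condition in (9) is equivalent to positivity of

$$\begin{aligned}
\frac{F_kL_{k+1}-F_{k+1}(L_k-\tilde h_kF_k)}{\tilde h_k}
&=(1+\tau^2)\tilde h_kF_k-F_k^2-\tau^2L_k\\
&=\tau^2(1+\tau^2)(\tilde h_kS_k-Q_k)+\epsilon\big((1+\tau^2)\tilde h_k-2\tau^2\tilde h_0-\epsilon\big).
\end{aligned}$$

The $\tilde h_i$ are nondecreasing, so the first term is nonnegative. The second is positive once $\epsilon<(1-\tau^2)\tilde h_0$. Lemma B.1 applies, and part 1 of Theorem 4.2 gives the matching upper bound. ∎

### B.6 Proof of Theorem 4.4

Take $\mu_y=0$. Let $\nu_1,\dots,\nu_K$ be unit vectors with pairwise inner products $-\zeta$, where $0<\zeta<1/(K-1)$. The point of their convex hull nearest the origin is their average. The squared margin is therefore $(1-(K-1)\zeta)/K$, which exceeds $\gamma_0^2$ for small $\zeta$.

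Set $w_j=\omega^jw_y$. Fix a realization of $(Z_k)$, and let $\omega\to0$ in (6). Then $g_0=O(\omega)$ and $g_0/\|g_0\|\to\nu_1$. Since $c_{10}>0$, we have $\langle\nu_2,d_1\rangle<0$ for small $\omega$. Thus $y\notin J_1$.

Suppose that $y\notin J_1,\dots,J_{k-1}$, where $2\le k\le K$. The weights imply $g_i=\nu_{j_i}+O(\omega)$ for $1\le i<k$, where $j_i=\min J_i$. Some $j\in\{1,\dots,K\}$ differs from all of $j_1,\dots,j_{k-1}$. For this label,

$$\langle\nu_j,d_k\rangle=-\zeta\sum_{i=1}^{k-1}c_{ki}+O(\omega)<0.$$

Hence $y\notin J_k$. By induction and Lemma 4.1, the realization fails for all sufficiently small $\omega$. The failure probability thus tends to one as $\omega\to0$.

For attainment, use the DDIM grid $t_{k+1}=t_k+he^{-t_k}$. The intermediate value theorem provides $h>0$ with $t_K=T$. The effective steps are constant, so Theorem 4.3 gives $\gamma_*=K^{-1/2}$. ∎

### B.7 Proof of Proposition 4.5

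Since $m_A$ is bounded, (4) holds with $Z_k$ replaced by terms that are bounded uniformly in $\eta$. Moreover, $g_0$ is $p$ times a convex combination of the vectors $\mu_i-\mu_j$ with $i\in A$ and $j\notin A$. Here $p$ is the initial posterior mass outside $A$. All these vectors have norm at most $R$ and inner product at least $\gamma R$ with some unit vector $u$.

Let $v$ be the difference of two distinct centers. The function $x\mapsto\langle v,g_{a_0}(x)\rangle$ is real analytic and tends to zero along the ray in direction $u$. If it were constant, it would vanish, and the posterior mass of $A$ would be constant along lines in direction $v$. By our hypothesis, however, this mass tends to $0$ or $1$ along such lines. The function is therefore nonconstant, and $\langle v,g_0\rangle$ has no atoms.

As in Appendix B.2, induction now shows that almost surely $X_k/\eta\to\lambda_kD_k$, and that the numbers $\langle\mu_j,D_k\rangle$ are distinct for each $k\ge1$. The limiting update is $g_k=\mu_i-\mu_j$, where $i$ and $j$ maximize $\langle\mu_\cdot,D_k\rangle$ over $A$ and over $\mathcal Y$, respectively.

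If $j\in A$, the iteration stops and the realization succeeds. Otherwise $\langle g_k,D_k\rangle<0$. The margin argument of Appendix B.2 then applies unchanged. ∎

## C Proofs related to the examples

### C.1 Proof of Theorem 5.1

Write $\mu_\pm=-\ell n_\pm$. The log-odds of the side labels against $y$ at step $k$ are

$$\Lambda_k^\pm=\ell^2\big(\tfrac14-\tfrac12a_k^2\big)-a_k\ell\langle n_\pm,X_k\rangle .$$

The $Z_k$ do not depend on $\ell$. Choose $M$ so that, with probability at least $1-\varepsilon$, all $\|Z_k\|\le M$ and the second coordinate of $X_0$ has absolute value at least $1/M$. We work on this event. By symmetry, assume that this coordinate is negative. All limits below are as $\ell\to\infty$, uniformly on the event and over $\eta\ge2/\chi$.

The unguided log-odds at step $K$ are at most $-\ell^2/4+M\ell$. This proves the first assertion.

*Two deterministic estimates.* Let $n_k=n_+$ for even $k$ and $n_k=n_-$ for odd $k$. Put $d_k=\sum_{i<k}c_{ki}n_i$ and $C_k=\sum_{i<k}c_{ki}$. Note that $h_i-\kappa h_{i+1}=-\chi(h_i+h_{i+1})$ and $\kappa\ge\chi$. Pairing consecutive terms, starting from the last one, gives

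$$\langle n_k,d_k\rangle\le-\chi C_k,\qquad\langle n_{k+1},d_k\rangle\ge\chi C_k.\tag{11}$$

The second inequality follows from the first and from $\langle n_++n_-,d_k\rangle=(1-\kappa)C_k\ge0$.

We also claim that $C_k\ge a_k/2$ whenever $a_k\ge1/2$. For DDIM, $C_k=\delta(a_k-a_0)/(e^\delta-1)$. The claim follows because $\delta/(e^\delta-1)\ge3/4$ and $a_0\le e^{-2}\le a_k/3$.

For DDPM, $C_{k+1}=(1-\delta)C_k+2\delta a_k$. The DDIM sequence satisfies $C_{k+1}=C_k+\delta a_k$ and $C_k\le a_k$. By induction, the DDPM sequence is at least as large, so the claim holds for it too.

*The sampler alternates between the side labels.* We prove by induction that $g_{a_k}(X_k)/\ell=n_k+o(1)$. For $k=0$, this follows from $\Lambda_0^+\to\infty$ and $\Lambda_0^+-\Lambda_0^-\to\infty$.

If it holds at all earlier indices, then (4) gives $X_k/(\eta\ell)=d_k+o(1)$. By (11), the log-odds $\Lambda$ of the label corresponding to $n_k$ exceed those of the other side label by an amount tending to infinity. For large $\ell$, they also satisfy

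$$\Lambda/\ell^2\ge\tfrac14-\tfrac12a_k^2+\tfrac12\eta\chi a_kC_k .$$

If $a_k\le1/2$, the right-hand side is at least $1/8$. Otherwise it is at least $\frac14+a_k^2(\eta\chi/4-\frac12)\ge\frac14$. This completes the induction.

At $k=K$, we obtain $\Lambda/\ell^2\ge\eta\chi/4-1/4\ge\eta\chi/8$. Since $\mathcal P(X_K,y)\le e^{-\Lambda}$, the theorem follows. ∎

### C.2 Proof of Theorem 5.2

Let $s_k=1-a_k^2(1-\sigma^2)$ be the second diagonal entry of $\Sigma_k$. These numbers decrease strictly from $s_0<1$ to $s_K=\sigma^2$. Write $g_{a_0}(X_0)=p(\alpha,\xi\beta,0)$. Here $p>0$, and $\xi$ falls in every open subinterval of $(-1,1)$ with positive probability.

Define

$$d_1=\delta_0a_0\Sigma_0^{-1}g_{a_0}(X_0),\qquad d_{k+1}=\big(I+\delta_k(I-\Sigma_k^{-1})\big)d_k .$$

A direct calculation gives

$$\langle\nu_\pm,\Sigma_k^{-1}d_k\rangle=\delta_0a_0p\,(\alpha^2\pm\xi\beta^2m_k),\qquad m_1=\frac1{s_0s_1},\qquad\frac{m_{k+1}}{m_k}=\frac{s_k-\delta_k(1-s_k)}{s_{k+1}}.$$

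Since $1-s_{k+1}=e^{2\delta_k}(1-s_k)$, we have $\delta_k(1-s_k)\le(s_k-s_{k+1})/2$. Therefore

$$\frac{m_{k+1}}{m_k}\ge\frac{s_k+s_{k+1}}{2s_{k+1}}\ge\sqrt{\frac{s_k}{s_{k+1}}}>1 .$$

The $m_k$ are thus strictly increasing, and $m_K\ge1/\sigma>\alpha^2/\beta^2$. It follows that with positive probability,

$$|\xi|\,m_{K-1}<\alpha^2/\beta^2<|\xi|\,m_K .$$

On this event, both inner products $\langle\nu_\pm,\Sigma_k^{-1}d_k\rangle$ are positive for $1\le k<K$. By induction, the guidance term at each of these steps is exponentially small in $\eta$, and $X_k=Z_k+\eta d_k+o(1)$ for all $1\le k\le K$.

At $k=K$, one of the two inner products is negative. The corresponding log-odds against $y$ grow linearly in $\eta$, so the realization fails. ∎
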